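# Selling Multistage Demand Response Using Options: Nearly Tight Efficiency Bounds for Linear Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator can sell demand response in spot markets that clear as forecasts arrive, or through call options written once, a day ahead. We ask what share of the expected savings of ideal spot markets can be secured by options when there are many stages and the loads have memory. We consider loads with linear time-varying dynamics, at most $d$ states each, linear disutility, and convex operating limits that are symmetric about the baseline up to a factor $\kappa$. We show that a fixed portfolio of European options on load profiles secures a share $\Omega\big(1/(\kappa d\log^7(2d))\big)$. This share does not depend on the horizon, the number of loads, or the law of wind and prices. Its dependence on $d$ is optimal up to the logarithmic factor: for some loads with $\kappa=1$, no portfolio that the aggregator can always honor secures more than $1/d$. The resulting options market has a competitive equilibrium, and every equilibrium meets the guarantee. For symmetric generalized batteries, explicit options secure one third of the savings, and no constant above one half is possible.

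## I. Introduction

In a two-settlement electricity market, a load serving entity (LSE) buys energy a day ahead and covers its shortfall in real time. Demand response gives it recourse in between. Muthirayan, Kalathil, Li, Poolla and Varaiya [1] compared two ways for an aggregator to sell this recourse. An intermediate spot market is efficient but costly to organize. Call options need only a bilateral contract, but generally lose welfare. The loss was small in their simulations, and they proved that the cost with options lies between the spot market cost and the cost without demand response. Their model has one intermediate stage and one delivery period. They left multiple stages open.

*What changes when there are many stages?* With one delivery period, a ladder of strike prices can reproduce the aggregator's supply curve. With many periods, the calls interact. A building that sheds load now must recover later, and a discharged battery cannot discharge again. Options are exercised separately, so the aggregator must reserve enough flexibility for every combination of calls. The LSE, for its part, commits to a whole profile when it exercises an option, before later forecasts arrive. Spot markets have neither handicap.

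*Do these losses accumulate over the horizon?* For linear loads that can move in both directions from their baseline, we show that they do not. The worst case is governed by the number of states of a single load, and we determine this dependence up to a logarithmic factor.

### A. Our Contributions

- First, we consider any pool of linear loads with at most $d$ states each, asymmetry at most $\kappa$, and linear disutility. One portfolio secures a share $\Omega(1/(\kappa d\log^7(2d)))$ of the socially optimal savings in every market (Theorem 1). Competitive trading of these options preserves the guarantee (Theorem 2).
- Second, we show that the share can be as small as $1/d$, and as small as $3/d$ even with one intermediate stage (Theorem 3). No horizon-independent guarantee exists if the asymmetry is unbounded or if arbitrary convex disutility is allowed (Proposition 1).
- Third, for symmetric generalized batteries, we show that options with a geometric rebound secure one third of the savings (Proposition 2).

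### B. Related Work

*Options:* Priority service [2] and option contracts for interruptible supply [3] are classical substitutes for spot pricing. Recent work studies option products for imbalance risk [4] and strike prices for day-ahead reserves [5]. Our benchmark, like that of [1], is multistage stochastic dispatch [6]. We know of no earlier horizon-independent efficiency guarantee for options on general linear loads.

*Flexibility and Storage:* Generalized batteries are a standard model of thermostatic loads [7]. The deliveries allowed by a portfolio of options form a zonotope, so the closest work is that of Müller et al. [8]. They inscribe zonotopes with prescribed generators in the feasible sets of loads and assess the fit numerically. We choose the generators, prove a worst-case bound, and require their coefficients to be determined causally. Secomandi [9] analyzes reoptimized baskets of spread options for commodity storage.

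*Mathematical Tools:* We use the causal orthonormal bases of time-varying system theory [10]. Lemma 2 contains a time-varying analogue of the peak-gain inequality of Boyd and Doyle [11]. Combining reweighted least-squares solutions to control the worst constraint is an idea from oblivious routing [12], [13]. These tools give a share of order $1/d^2$.

The main new step is Lemma 3, which removes almost a full factor of $d$. Its proof borrows the decomposition of Hankel operators by scale [14], vanishing moments from multiwavelets [15], and the log-determinant bound for recursive least squares [16]. The single-stage example adapts the method of Gartland and Ostrovskii [17] for transportation cost spaces. An earlier bound that depends on width but not on size is the tree embedding of Lee and Sidiropoulos [18].

Section II gives the model and Section III the benchmark. Section IV states the main results, Section V treats batteries, and Section VI concludes. All proofs are in Section VII.

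## II. Preliminaries

An LSE serves known demands $l_t$ in periods $t=1,\dots,T$. It buys $q_t\ge0$ a day ahead at price $\pi^{da}_t\ge 0$. It receives wind energy $w_t\ge0$ and a load reduction $y_t$, and buys any shortfall at the real-time price $\pi^{rt}_t\ge0$. A negative $y_t$ is a load increase.

### A. Model Uncertainties

Demand response for period $t$ is decided at *stage* $t$ with information $\mathcal F_t$, where $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. Neither $w_t$ nor $\pi^{rt}_t$ need be known at that stage. We assume only that $\mathbb E[\pi_t^{rt}]<\infty$.

A *market* is a choice of demands, prices, wind and information. It has a *single intermediate stage* if $\mathcal F_1=\mathcal F_T$.

### B. Decision Making of Players

**Load Serving Entity.** The LSE is risk neutral. Its expected energy cost is the convex function
$$
J(q,y)=\sum_t\pi^{da}_tq_t+\mathbb E\sum_t\pi^{rt}_t\,(l_t-q_t-w_t-y_t)_+ .
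$$

**Aggregator.** The aggregator controls a finite pool of loads, whose reductions and disutilities add. A *load with $d$ states* obeys
$$
\xi_0=0,\qquad \xi_t=A_t\xi_{t-1}+B_tv_t\in\mathbb R^d,\qquad y_t=C_t\xi_t. \tag{1}
$$
Here $\xi_t$ is the deviation from baseline operation, and $v_t$ is chosen at stage $t$. A trajectory is *feasible* if $\xi_t\in K_t$ for all $t$. Limits on controls are imposed by including them in the state. The disutility of a trajectory is $\phi(\xi)$.

**Assumption 1.** (i) Each $K_t$ is compact and convex, has $0$ in its interior, and satisfies $-K_t\subseteq\kappa K_t$. (ii) $\phi$ is linear.

We call $\kappa\ge1$ the *asymmetry*. Part (i) covers time-varying comfort bands and two-sided limits on power, energy and ramping.

The pool may also contain *curtailable blocks*. A block supplies any amount between zero and its capacity in one period, at constant marginal disutility. A single-period aggregator with piecewise linear convex disutility is a pool of such blocks.

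## III. Optimal Scheduling for the Social Planner

The social planner chooses $q$ and a feasible schedule for the pool, adapted to $(\mathcal F_t)$. Its optimal costs without and with demand response are
$$
J_{ndr}=\inf_q J(q,0),\qquad J_{dr}=\inf_{q,\xi}\big\{J(q,y)+\mathbb E\,\phi(\xi)\big\}.
$$
We call $J_{ndr}-J_{dr}$ the *optimal savings*. In the single-period setting of [1], a spot market with contingent prices attains them. No market can exceed them, so a guarantee against the planner also holds against any sequence of spot markets.

## IV. Options Markets and Competitive Equilibrium

### A. Options Market

An *option* has an exercise stage $\tau$, a profile $g\in\mathbb R^T$ that vanishes before period $\tau$, and a fixed strike price $\pi^{sp}\in\mathbb R$. A *portfolio* consists of quantities $x_j$ of finitely many options. At stage $\tau_j$, the LSE exercises an amount $u_j\in[0,x_j]$, pays $\pi^{sp}_ju_j$, and receives the reduction $u_jg_j$. Excluding the up-front payment, its optimal cost is
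$$
\tilde J(x)=\inf_{q,u}\Big\{J\Big(q,\sum_ju_jg_j\Big)+\mathbb E\sum_j\pi_j^{sp}u_j\Big\},
$$
where $u_j$ is $\mathcal F_{\tau_j}$-measurable.

**Definition 1 (Covered Portfolio).** A portfolio is *covered* if the aggregator can deliver every exercise $0\le u\le x$ feasibly, without knowing future exercises, at a disutility no larger than the strike payments.

**Definition 2 (Guaranteed Share).** A covered portfolio *guarantees the share* $\lambda$ if, in every market,
$$
J_{ndr}-\tilde J(x)\ \ge\ \lambda\,(J_{ndr}-J_{dr}). \tag{2}
$$

Under a covered portfolio, the system cost is at most the LSE's own cost. Hence (2) also bounds the social savings when the LSE acts in its own interest.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose every load in the pool, other than curtailable blocks, has at most $d$ states and satisfies Assumption 1. Then some covered portfolio, which depends only on the pool, guarantees the share*
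$$
\lambda=\frac{c_0}{\kappa\,d\,\log_2^7(2d)} .
$$
*Every share below $1/(4\kappa d^2)$ can also be guaranteed.*

The second bound is explicit, and is the useful one for small $d$. It uses the impulse responses of linear-quadratic regulators as profiles. That design can lose a factor $d$ twice. A response can extend over $d$ time scales, and the exercise needed to track a schedule can depend on as many.

For the first bound, we split the options into bands of time scales. Each option includes a compensating action that nearly cancels its effect at slower scales. The bands are arranged in a binary tree, so that each slow mode is compensated at only $O(\log(2d))$ nodes.

### B. Competitive Equilibrium

Each option in Theorem 1 is delivered along a fixed trajectory, and its strike price is the disutility of that trajectory. Let $\mathcal X$ be the set of quantity vectors $x\ge0$ for which this delivery is feasible under every exercise. At option prices $\pi^o$, the aggregator's profit is $\pi^o\cdot x$.

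**Definition 3 (Competitive Equilibrium).** Prices $\pi^o\ge0$ and quantities $x^*\in\mathcal X$ form a competitive equilibrium if $x^*$ minimizes $\pi^o\cdot x+\tilde J(x)$ over $x\ge0$ and maximizes $\pi^o\cdot x$ over $\mathcal X$.

**Theorem 2.** *For the options of Theorem 1, every market has a competitive equilibrium. Every equilibrium satisfies (2) with the share of Theorem 1.*

### C. Limits of Options

The following bounds hold even for portfolios designed with full knowledge of the market.

**Theorem 3.** *For every $d$ and each case below, there are a load with $d$ states, $\kappa=1$ and $\phi=0$, and a market with positive optimal savings, in which every covered portfolio and exercise policy realizes at most the stated share of these savings:*

*(a) $1/d$, with $T=2d$;*

*(b) $3/d$, with $T=4^d$ and a single intermediate stage.*

Thus, for symmetric loads, the best share valid for all horizons is $1/d$ up to a polylogarithmic factor. Neither part of Assumption 1 can simply be dropped.

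**Proposition 1.** *(a) For every $\kappa\ge1$ and $T$, there is a two-state load satisfying Assumption 1 for which no covered portfolio guarantees more than $1/\kappa+1/T$.*

*(b) With disutility $\sum_t|y_t|$, there is a two-state load with $\kappa=1$ for which no covered portfolio guarantees more than $2/T$.*

## V. Case Study

A symmetric generalized battery obeys
$$
e_0=0,\qquad e_t=ae_{t-1}+y_t,\qquad |e_t|\le\bar e,\qquad |y_t|\le\bar y,
$$
with $0\le a\le1$ and linear disutility. We may assume $0<\bar y\le2\bar e$. Put $r=\min\{a,\,1-\bar y/(2\bar e)\}$. For each stage $\tau$, sell $\bar y/2$ options on each of the profiles $\pm g^\tau$, where
$$
g^\tau_\tau=1,\qquad g^\tau_t=-(a-r)\,r^{\,t-\tau-1}\quad(t>\tau).
$$
Set each strike price equal to the disutility of the profile.

**Proposition 2.** *These options are covered and guarantee the share $1/3$ for any pool of such batteries. No constant larger than $1/2$ can be guaranteed for all such batteries and horizons.*

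For example, take a lossless 4 MWh, 1 MW battery that starts half full, with hourly periods. Then $r=3/4$. A full call reduces load by 0.5 MWh, and a quarter of the outstanding energy is recovered in each later hour.

## VI. Conclusion

For linear loads with two-sided limits and linear disutility, options secure a share of the optimal savings that does not shrink with the number of stages. We determined its dependence on the state dimension up to a polylogarithmic factor. We have not optimized the constant or the number of contracts. Whether the logarithms can be removed remains open, as does the exact constant for batteries.

## VII. Proofs

We write $L=\log_2(2d)$, and $\lesssim$ hides an absolute constant. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The $j$th coordinate vector is $\delta_j$.

### A. Proof of Theorem 1

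Fix a load and $\kappa'>\kappa$. Since $K_t/\kappa\subseteq K_t\cap(-K_t)$, there are symmetric polytopes $K'_t$ with $K_t'\subseteq K_t\subseteq\kappa'K'_t$. List their inequalities in order of period as $|z_i|\le1$, $i=1,\dots,n$, where $z_i$ is linear in $\xi_{t(i)}$. The $z_i$ of period $t$ determine $\xi_t$. We therefore identify the solutions of (1), feasible or not, with a subspace $Z\subseteq\mathbb R^n$.

A *tracking scheme* is a finite expansion
$$
z=\sum_\alpha h_\alpha(z)\,z^\alpha\qquad(z\in Z)
$$
with the following properties. Each $z^\alpha\in Z$ is nonzero and vanishes before some period $\tau_\alpha$. Each $h_\alpha$ is linear, depends only on periods up to $\tau_\alpha$, and satisfies $|h_\alpha(z)|\le\|z\|_\infty$. The *usage* of constraint $i$ is $\rho_i=\sum_\alpha|z^\alpha_i|$.

**Lemma 1.** *Let $\Delta\ge1$. If every load has a tracking scheme with all usages at most $\Delta$, then some covered portfolio guarantees $\lambda=1/(\kappa'\Delta)$.*

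*Proof.* Sell $1/\Delta$ options on the profile of each trajectory $\pm z^\alpha$, with stage $\tau_\alpha$ and strike price $\phi(\pm z^\alpha)$. Sell each curtailable block as one option, struck at its marginal disutility. Delivery by superposition keeps $|z_i|\le\rho_i/\Delta\le1$, and its disutility equals the strike payments. So the portfolio is covered.

Let $(q,\xi)$ be any policy of the planner, with reduction $y$. Each load has $\|z\|_\infty\le\kappa'$. The LSE can therefore exercise the net amounts $\lambda h_\alpha(z)$, which are known at stage $\tau_\alpha$, and call $\lambda$ times the planner's use of each block. It receives $\lambda y$ and pays $\lambda\phi(\xi)$. If it buys $\lambda q+(1-\lambda)q'$ a day ahead, convexity bounds its cost by
$$
\lambda\big(J(q,y)+\mathbb E\phi(\xi)\big)+(1-\lambda)J(q',0).
$$
Taking infima gives (2). ∎

Fix a positive unit vector $f\in\mathbb R^n$. Put $W=\operatorname{diag}(f)$, $V=WZ$ and $|v|_f=\sum_if_i|v_i|$. Let $V_{\ge j}$, $V_{>j}$ and $V_{<j}$ be the subspaces of $V$ supported on the indicated indices.

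Let $G$ be the $n\times n$ matrix whose column $G_j$ is a unit vector in $V_{\ge j}\cap V_{>j}^\perp$, or zero if there is none. Then $G$ is a lower triangular contraction, and $GG^\top v=v$ on $V$. For $v\in V$, the coefficient $G_j^\top v$ depends only on $v_1,\dots,v_j$, because it vanishes on $V_{>j}$.

**Lemma 2.** *For each $k$, the submatrix of $G$ with rows $\ge k$ and columns $\le k$ has rank at most $d$. Moreover, $\sum_j|G_j|_f^2\le4d^2$.*

*Proof.* A trajectory with $\xi_{t(k)}=0$ is the sum of a trajectory supported before period $t(k)$ and one supported after it. So $V_{<k}\oplus V_{>k}$ has codimension at most $d$ in $V$. The first $k$ columns span $V\cap V_{>k}^\perp$, which thus contains $V_{<k}$ with codimension at most $d$. Restriction to rows $\ge k$ annihilates $V_{<k}$. This proves the rank bound.

Let $f'$ be another positive unit vector. Partition $[0,1]$ into consecutive intervals $I_i$ of length $f_i^2$, and also into intervals $I'_j$ of length $f_j'^2$. Put $\gamma(s,s')=G_{ij}/(f_if'_j)$ on $I_i\times I'_j$, so that $\iint|\gamma|=\sum_{i,j} f_if_j'|G_{ij}|$.

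Let $\sigma_k=\sum_{i\le k}(f_i^2+f_i'^2)$, and consider a line $s+s'=\sigma$ with $\sigma_{k-1}<\sigma<\sigma_k$. On it, $i$ and $j$ are not both below $k$ and not both above $k$. By triangularity, every nonzero value on the line has $j\le k\le i$. The singular value decomposition of that submatrix bounds $|\gamma(s,\sigma-s)|$ by a sum of $d$ terms $|\alpha(s)\beta(\sigma-s)|$, with $\alpha,\beta$ of unit $L^2$ norm.

By Cauchy–Schwarz, the integral over $s$ is at most $d$. Integrating over $\sigma\in[0,2]$ gives $\sum_jf_j'|G_j|_f\le2d$. Take the supremum over $f'$. ∎

Call a pair of vectors $(a,b)$ *causal* if, for some $j$, $a$ is supported on indices $\ge j$ and $b$ on indices $\le j$. The next lemma is proved in Section VII-B.

**Lemma 3.** *Let $N\ge2$ be a power of two, and let $G$ be a lower triangular $N\times N$ contraction. Suppose that for every $\tau$ the submatrix with rows $>\tau$ and columns $\le\tau$ has rank at most $d$, and that every column has $\ell_1$ norm at most $4d$. Then there are finitely many causal pairs with*
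$$
\sum ab^\top=\mathrm{Id},\qquad \sum\big(\|Ga\|_1^2+\|Gb\|_1^2\big)\lesssim NdL^7 .
$$

*Proof of Theorem 1.* Any causal pairs in $\mathbb R^n$ with $\sum ab^\top=\mathrm{Id}$ give a tracking scheme. Omit those with $Ga=0$ or $Gb=0$, and set
$$
z^\alpha=|Gb|_f\,W^{-1}Ga,\qquad h_\alpha(z)=\frac{b^\top G^\top Wz}{|Gb|_f}.
$$
The usages satisfy
$$
\sum_if_i^2\rho_i=\sum|Ga|_f\,|Gb|_f. \tag{3}
$$
By Lemma 2, the pairs $(\delta_j,\delta_j)$ make (3) at most $4d^2$.

To improve this, put $\gamma_j=|G_j|_f/(2d)$, so that $\sum\gamma_j^2\le1$. Take a power of two $N\ge4n$ with $Nf_i^2\ge4$ for all $i$. For $j=1,\dots,n$ in turn, allocate $\max\{1,\lceil N\gamma_j^2/4\rceil\}$ consecutive positions to input $j$, followed by $\lceil Nf_j^2/4\rceil$ positions to output $j$. At most $N$ positions are used.

Let $U'$ and $U$ be the isometries that send $\delta_j$ to the normalized indicators of its input and output positions. Then $\tilde G=UGU'^\top$ is a lower triangular contraction, and Lemma 2 gives the rank condition of Lemma 3. A nonzero column belonging to input $j$ has $\ell_1$ norm at most $\sqrt N|G_j|_f/(\sqrt N\gamma_j/2)=4d$. Also,
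$$
\|\tilde Ga\|_1\ge\tfrac12\sqrt N\,|GU'^\top a|_f .
$$
Apply Lemma 3 to $\tilde G$. The pairs $(U'^\top a,U'^\top b)$ are causal, sum to the identity, and make (3) $\lesssim dL^7$.

Let $\Delta$ be either bound on (3), and let $\Delta'>\Delta$. The set of usage vectors is convex, since schemes can be scaled and concatenated. Suppose none has all entries below $\Delta'$. By separation, some probability vector $p$ has $p\cdot\rho\ge\Delta'$ for every scheme. Mixing $p$ with a little of the uniform distribution gives a positive vector $(f_i^2)$ that contradicts the bound $\Delta$.

So some scheme has all usages below $\Delta'$. Apply Lemma 1 with $\kappa'$ and $\Delta'$ close to $\kappa$ and $\Delta$. ∎

### B. Proof of Lemma 3

Notation in this subsection is local. We use the pinching inequality: if submatrices have pairwise disjoint row sets and pairwise disjoint column sets, their nuclear norms sum to at most that of the whole matrix.

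**Step 1: Separating time scales.** Let $J$ range over the dyadic subintervals of $\{1,\dots,N\}$ with $|J|\ge2$. Put $e(J)=\max J+|J|$. Let $J^+$ be the set of rows in $(e(J),e(\text{parent of }J)]$, taken to be empty for the whole interval. Then $|J^+|\le2|J|$. Let $H_J$ be $G$ with all entries outside $J^+\times J$ set to zero.

If $a$ is supported in a dyadic interval $I$, possibly a singleton, then $Ga-\sum_{J\supsetneq I}H_Ja$ is the restriction of $Ga$ to at most $4|I|$ rows. Hence
$$
\Big\|Ga-\sum_{J\supsetneq I}H_Ja\Big\|_1\le2\sqrt{|I|}\,\|a\|. \tag{4}
$$

For $0<\theta\le1$, let $r_J(\theta)$ count the singular values of $H_J$ above $\theta$. We claim that
$$
\sum_J|J|\,r_J(\theta)\lesssim Nd\log(2/\theta). \tag{5}
$$

Say that an integer $\tau$ *sees* $J$ if $|J|/4-1<\tau-\max J\le3|J|/4$. Each $J$ with $H_J\ne0$ is seen by at least $|J|/2$ integers in $[1,N)$. Each $\tau$ sees at most one interval of each length. If $\tau$ sees $J$, then for $j\in J$ and $i\in J^+$, both $\tau-j+1$ and $i-\tau$ lie in $(|J|/4,3|J|]$.

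Put $q=\lceil\log_2(12/\theta^2)\rceil$, and fix the residue of $\log_2|J|$ modulo $q$. The intervals of this class seen by $\tau$ have disjoint column sets $J$ and disjoint row sets $J^+$. The submatrix of $G$ on the union of these rows and columns has rank at most $d$. It is the direct sum of the $H_J$ plus an off-diagonal part $O_\tau$. Therefore these $H_J$ together have at most $d+\|O_\tau\|_F^2/\theta^2$ singular values above $\theta$.

Each position $(i,j)$ of the off-diagonal part satisfies
$$
\min\{i-\tau,\ \tau-j+1\}\le\theta^2(i-j).
$$
For a given $(i,j)$, at most $2\theta^2(i-j)$ values of $\tau\in[j,i)$ satisfy this. Summing the squared Frobenius norms of the submatrices in the hypothesis gives $\sum(i-j)G_{ij}^2\le Nd$. Thus $\sum_\tau\|O_\tau\|_F^2\le2\theta^2Nd$. Summing over $\tau$ and the $q$ classes proves (5).

**Step 2: Modes and exceptional indices.** Let $M$ be the power of two in $[4d^2,8d^2)$. Put $r_J=r_J(1/M)$, and let $s_J$ be the sum of the remaining singular values of $H_J$. From (5) and its integral over $0<\theta\le1/M$,
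$$
\sum_J|J|r_J\lesssim NdL,\qquad\sum_J|J|s_J\lesssim NdL/M. \tag{6}
$$
The *modes* of $J$ are its $r_J$ leading right singular vectors, scaled to norm $\sqrt{|J|}$. Call an index $t$ *good* if
$$
\sum_{J\ni t}r_J\le M,\qquad\sum_{\text{modes }\mu}\mu(t)^2\le M,\qquad\sum_{J\ni t}s_J\le1 .
$$
By (6) and Markov's inequality, the number of other indices is $\lesssim NL/d$. For each of them use the pair $(\delta_t,\delta_t)$. The column bound makes their total cost $\lesssim NdL$.

It remains to represent the identity on the good indices. From now on, restrict the modes and the columns of all matrices to good indices, and ignore intervals that contain none. The symbol $|I|$ still denotes the original length.

**Step 3: Levels and auxiliary coordinates.** Put $D=2M^6$ and $m=2M$. Let $\mathcal P_0$ consist of the whole interval. To obtain $\mathcal P_{k+1}$, split each block $I\in\mathcal P_k$ into its maximal dyadic subintervals $J$ that either are singletons or satisfy $|J|\le|I|/D$ and $r_J\ge1$.

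Write $I_k(t)$ for the block of $\mathcal P_k$ containing $t$. For good $t$, at most $M$ of the blocks $I_1(t),I_2(t),\dots$ are nonsingletons. So $\mathcal P_m$ consists of singletons.

An interval $J$ and its modes have *level* $k$ if $I_{k+1}(t)\subsetneq J\subseteq I_k(t)$ for $t\in J$. If also $r_J\ge1$, then $|J|>|I_k(t)|/D$. Hence each $t$ lies in $\lesssim L$ intervals of a given level that have modes.

We now enlarge the space. For each nonsingleton block $I$ and each mode of an interval $J\supsetneq I$, add one *auxiliary coordinate* at each end of $I$. Place these outside the auxiliary coordinates of blocks inside $I$. Give that mode the value $M^{-2}\sqrt{|I|}$ on both coordinates, and give all other modes the value zero. Each block receives at most $2M$ coordinates. Extend $G$ and $H_J$ by zero columns.

Let $\hat I$ consist of the good indices of $I$ and the auxiliary coordinates of all blocks contained in $I$, including $I$ itself if it is a block. Let $\hat{\mathcal P}_k$ consist of the sets $\hat I$ for $I\in\mathcal P_k$, with all remaining coordinates as singletons. These partitions are nested. Since there are at most $m$ generations of blocks, the extended modes $\hat\mu$ satisfy
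$$
\sum_\mu\|\hat\mu1_{\hat I}\|^2\le2M|I|\quad\text{for every dyadic }I. \tag{7}
$$
Also, the auxiliary part of a mode of $J$ has squared norm at most $4M^{-3}|J|$.

Let $\hat H_J$ be the sum of the $r_J$ leading terms in the original singular value decomposition of $H_J$, with each mode replaced by its extension. Write $H_J=\hat H_J+H_J'$ and $s'_J=s_J+r_J/M$. Then, for good $t$,
$$
\|\hat H_J\|_F^2\le2r_J,\qquad\|H'_J\|_F\le s'_J,\qquad\sum_{J\ni t}s'_J\le2,\qquad\sum_J|J|s'_J\lesssim N. \tag{8}
$$

We will represent the identity on the enlarged space. Deleting auxiliary coordinates afterward preserves causality and cost.

**Step 4: Compensators.** A *range* is a dyadic subinterval $[u,v)$ of the levels $[0,m)$. Each $c\in\{1,\dots,m-1\}$ is the midpoint of exactly one range $[u,v)$. Put $\Lambda_c=[u,c)$.

Let $E_c$ be the span of the vectors $\hat\mu1_X$, where $\mu$ has level in $\Lambda_c$ and $X\in\hat{\mathcal P}_c$. For $I\in\mathcal P_c$, let $r_{c,I}$ count the modes with level in $\Lambda_c$ whose interval contains $I$. Each level belongs to at most $\log_2m$ sets $\Lambda_c$, so
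$$
\sum_c\sum_{I\in\mathcal P_c}|I|\,r_{c,I}\lesssim NdL^2. \tag{9}
$$

For nonsingleton $I\in\mathcal P_c$, divide $\hat I$ into consecutive *cells*. Each auxiliary coordinate of $I$ itself is a cell. The other cells are the sets $\hat B$ for dyadic $B\subseteq I$ of length $\max\{1,|I|/D\}$. There are at most $D+2M$ cells. A singleton block of $\hat{\mathcal P}_c$ is its own only cell. Every cell is a union of blocks of $\hat{\mathcal P}_{c+1}$. Define $E_c'$ like $E_c$, with cells in place of blocks.

We construct a lower triangular matrix $P_c$, block diagonal for $\hat{\mathcal P}_c$, with these properties:

- (P1) The image of $P_c$ is orthogonal to $E_c$, and $\|P_c\|\le1+1/M$.
- (P2) The row and column spaces of $S_c=\mathrm{Id}-P_c$ lie in $E_c'$. The diagonal block of $S_c$ is zero on every cell with more than one coordinate.
- (P3) On $\hat I$, we have $\|S_c\|_F^2\lesssim r_{c,I}L$ and $\|S_c\|_*\lesssim r_{c,I}L^2$.

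Fix a block. Let the rows of $\Phi$ be the modes that define $E_c$ on it. For a cell $B$, let $B^*$ be the union of the later cells of the block, together with $B$ if $B$ is a single coordinate. For $x$ supported in $B$, define $S_cx$ to be the least-norm vector supported in $B^*$ with
$$
\Phi S_cx=\Phi x .
$$
It exists, since either $x$ itself qualifies or $B^*$ contains the final auxiliary coordinates.

This gives triangularity, (P2), and $\Phi P_c=0$. On a singleton block $P_c$ is $0$ or $1$, and the remaining claims are immediate. So consider $\hat I$ with $|I|>1$, and write $r=r_{c,I}$.

The vector $S_cx$ lies in the row space of $\Phi$ restricted to $B^*$. If $x'$ is supported in a later cell, then $P_cx'$ is supported after $B$ and is annihilated by $\Phi$. It is therefore orthogonal to both $x$ and $S_cx$. Thus $P_c^\top P_c$ is block diagonal over cells.

If $B$ is a single coordinate, $S_cx$ is an orthogonal projection of $x$, so $\|P_cx\|\le\|x\|$. Otherwise, (7) and the final auxiliary coordinates give
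$$
\|S_cx\|^2\le\frac{2M|I|/D}{M^{-4}|I|}\,\|x\|^2=\frac{\|x\|^2}{M},
$$
and $S_cx\perp x$. This proves (P1).

For (P3), let $\Gamma_B$, $\Gamma_{\ge B}$ and $\Gamma_{>B}$ be the Gram matrices of the rows of $\Phi$ on the indicated cells. The final auxiliary coordinates contribute at most $r$ to $\|S_c\|_F^2$. For a cell with several coordinates, the preceding estimate also gives $\Gamma_B\preceq\Gamma_{>B}/M$. So every cell before the final auxiliary coordinates contributes at most
$$
2\operatorname{tr}(\Gamma_{\ge B}^{-1}\Gamma_B)\le2\big(\log\det\Gamma_{\ge B}-\log\det\Gamma_{>B}\big).
$$
By (7), the sum telescopes to at most $2r\log(2M^5)$. This proves the Frobenius bound.

Next,
$$
S_c^\top S_c=S_c+S_c^\top+(P_c^\top P_c-\mathrm{Id}).
$$
So $S_c$ agrees with $S_c^\top S_c$ strictly below the cell diagonal. The two also agree at the diagonal entry of each single-coordinate cell, by the projection property.

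Repeatedly bisecting the list of cells divides these positions into $\lesssim L$ *layers*, one of which is the diagonal. Each layer consists of rectangles with disjoint rows and columns. Pinching gives $\|S_c\|_*\lesssim L\|S_c^\top S_c\|_*=L\|S_c\|_F^2$, which completes (P3).

Reversing the order of the coordinates gives an upper triangular $Q_c$ with the same three properties.

**Step 5: The pairs.** Put $R_c=\mathrm{Id}-P_cQ_c^\top$ for $c<m$, and $R_m=\mathrm{Id}$.

If $[u,v)$ is a range with $v<m$, then $[u,v)\subseteq\Lambda_v$. Consequently,
$$
E'_c\subseteq E_v\qquad(u<c<v). \tag{10}
$$
Let $c$ be the midpoint of this range. By (P1), (P2) and (10), $P_cP_v=P_v$ and $Q_cQ_v=Q_v$. Hence
$$
R_v=P_cR_vQ_c^\top+R_c. \tag{11}
$$
This identity also holds for $v=m$.

For each range we define a family $\mathcal D[u,v)$ of causal pairs with $\sum ab^\top=R_v$.

We start with the *base families* $\mathcal D[v-1,v)$. For $v=m$, take all pairs $(\delta_j,\delta_j)$. For $v<m$, the matrix $R_v$ is lower triangular, and its diagonal blocks vanish on cells with several coordinates. Split each block of $R_v$ into the layers of Step 4. For each term $\sigma xy^\top$ in the singular value decomposition of each rectangle, take the causal pair $(\sqrt\sigma x,\sqrt\sigma y)$.

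These vectors lie in $E_v'$. By (P1) and (P3), $\|R_v\|_*\lesssim r_{v,I}L^2$ on $\hat I$. So the base pairs in $\hat I$ satisfy
$$
\sum\|a\|^2=\sum\|b\|^2\lesssim r_{v,I}L^3. \tag{12}
$$

For a longer range with midpoint $c$, put
$$
\mathcal D[u,v)=\{(P_ca,Q_cb):(a,b)\in\mathcal D[c,v)\}\ \cup\ \mathcal D[u,c),
$$
keeping multiplicities. These pairs are causal, and they sum to $R_v$ by (11). In particular, $\mathcal D[0,m)$ represents the identity.

We estimate the first vectors of the pairs. The argument for the second vectors is identical, with $Q_c$ in place of $P_c$.

Let $\|\mathcal D\|$ be the operator norm of the matrix whose columns are the first vectors of $\mathcal D$. Then, for any matrix $X$,
$$
\sum_{\mathcal D}\|Xa\|^2\le\|\mathcal D\|^2\|X\|_F^2 .
$$
A base family has $\|\mathcal D\|^2\lesssim L$, because each layer contributes at most $\|R_v\|\lesssim1$.

In the recursion, the vectors $P_ca$ are orthogonal to $E_c$. By (P2) and (10), projecting the vectors of $\mathcal D[u,c)$ onto $E_c^\perp$ gives only zeros and the projections of the base vectors of $\mathcal D[c-1,c)$. Therefore
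$$
\|\mathcal D[u,v)\|\le\max\big\{(1+1/M)\|\mathcal D[c,v)\|,\ \|\mathcal D[u,c)\|\big\}+\|\mathcal D[c-1,c)\| .
$$
The recursion has depth $\log_2m\lesssim L$, and $(1+1/M)^{\log_2 m}\lesssim1$. Thus, for every range,
$$
\|\mathcal D[u,v)\|^2\lesssim L^3. \tag{13}
$$

**Step 6: The cost.** Each first vector of $\mathcal D[0,m)$ has the form
$$
a=P_{c_p}\cdots P_{c_1}a^0,\qquad v>c_1>\dots>c_p,\qquad p\lesssim L,
$$
where $a^0$ comes from $\mathcal D[v-1,v)$. Put $a^i=P_{c_i}a^{i-1}$.

The block of $\hat{\mathcal P}_v$ supporting $a^0$ is either a set $\hat I$ or an auxiliary coordinate of some $I$. Fix a good $t\in I$. Apart from auxiliary coordinates, $a^0$ is supported in $I_v(t)$, and $a^i-a^{i-1}=-S_{c_i}a^{i-1}$ is supported in $I_{c_i}(t)$. These pieces sum to $a$. Apply (4) to each of them.

For $J\ni t$ of level $k$, let $a^{(k)}$ be the sum of the pieces to which $H_J$ is applied. There are three cases.

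- If $k\ge v$, then $a^{(k)}=0$.
- If $k=v-1$, then $a^{(k)}=a^0$.
- If $k<v-1$, let $[u,w)$ be the smallest range containing $k$ and $v-1$, and let $c$ be its midpoint. Then $a^{(k)}$ is $P_c$ applied to a vector of $\mathcal D[c,w)$. Since $k\in\Lambda_c$, (P1) gives $\hat H_Ja^{(k)}=0$.

As $H_J$ has at most $2|J|$ nonzero rows, $\|Ga\|_1\lesssim T_1+T_2+T_3+T_4$, where
$$
T_1=\sqrt{|I_v(t)|}\,\|a^0\|,\qquad T_2=\sum_i\sqrt{|I_{c_i}(t)|}\,\|S_{c_i}a^{i-1}\|,
$$
$$
T_3=\sum_{J\ni t\text{ of level }v-1}\sqrt{|J|}\,\|\hat H_Ja^0\|,\qquad T_4=\sum_{J\ni t}\sqrt{|J|}\,\|H'_Ja^{(\text{level of }J)}\| .
$$
In $T_1$ and $T_2$ we omit pieces whose block is a single auxiliary coordinate, since $G$ annihilates them. We now sum the squares over all pairs.

By (12) and (9), $\sum T_1^2\lesssim N+NdL^5$.

The sum $T_2$ has $\lesssim L$ terms. By Cauchy–Schwarz, (13), (P3) and (9),
$$
\sum T_2^2\lesssim L\cdot L^3\sum_{c,I}|I|\,r_{c,I}L\lesssim NdL^7 .
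$$

The sum $T_3$ has $\lesssim L$ nonzero terms, by Step 3. The bound for base families, (8) and (6) give
$$
\sum T_3^2\lesssim L\cdot L\sum_J|J|r_J\lesssim NdL^3 .
$$

Finally, by (8) and Cauchy–Schwarz,
$$
T_4^2\le2\sum_{J:\,s_J'>0}\frac{|J|}{s'_J}\,\|H'_Ja^{(\text{level of }J)}\|^2 .
$$
For fixed $k$, the nonzero vectors $a^{(k)}$ come from one base family and at most $\log_2m$ families $P_c\mathcal D[c,w)$, each vector occurring once. So (13) and (8) give
$$
\sum T_4^2\lesssim L^4\sum_J|J|s'_J\lesssim NL^4 .
$$
Adding these bounds and the cost from Step 2 proves the lemma. ∎

### C. Proof of Theorem 2

The set $\mathcal X$ is compact and convex. The function $\tilde J$ is convex and nonincreasing on $x\ge0$. It is Lipschitz, because truncating an exercise policy changes its cost by at most a constant times the change in holdings. It therefore extends to a finite convex function on the whole space.

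Let $x^*$ minimize $\tilde J$ on $\mathcal X$. The optimality condition gives a subgradient $-\pi^o$ at $x^*$ such that $x^*$ maximizes $\pi^o\cdot x$ on $\mathcal X$. The subgradient inequality is the LSE's optimality condition, and monotonicity gives $\pi^o\ge0$. So $(\pi^o,x^*)$ is an equilibrium.

At any equilibrium and for any $x\in\mathcal X$,
$$
\tilde J(x^*)\le\tilde J(x)+\pi^o\cdot(x-x^*)\le\tilde J(x).
$$
Take $x$ to be the portfolio of Theorem 1. ∎

### D. Proof of Theorem 3

In all examples below, $|y_t|\le2$ and $0\le\pi^{rt}_t\le2$. Take $w_t=0$, $l_t=2$ and $\pi_t^{da}=3$. Then $q=0$ is optimal, and a reduction $y$ saves $\mathbb E\langle\pi^{rt},y\rangle$ in energy cost. We rescale options so that every $x_j=1$.

(a) The load chooses $\beta_k$ at stage $2k-1$ and delivers $y_{2k-1}=\beta_k$, $y_{2k}=-\beta_k$. Its state records the values chosen so far, and its limit is $\sum_{k=1}^d|\beta_k|\le1$.

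Draw $k$ uniformly and a fair sign $\varepsilon$. Put $\pi^{rt}=\mathbf 1+\varepsilon(\delta_{2k-1}-\delta_{2k})$, and let $\mathcal F_t$ be generated by the prices up to period $t$. The planner saves $2$ by choosing $\beta_k=\varepsilon$.

Given $k$, options exercised before stage $2k-1$ cannot depend on $\varepsilon$. Options exercised after that stage do not affect $\beta_k$. So a portfolio saves at most $(2/d)\sum_ka_k$, where
$$
a_k=\tfrac12\sum_{j:\,\tau_j=2k-1}|g_{j,2k-1}| .
$$
Whatever was exercised earlier, the options of stage $2k-1$ can move $\beta_k$ over an interval of length $2a_k$. Hence some exercise has $|\beta_k|\ge a_k$ for all $k$. Since the portfolio is covered, $\sum_k a_k\le1$.

(b) For $k=0,\dots,d$, divide the horizon into $4^k$ equal intervals, said to have depth $k$. For an interval $B$ of depth below $d$, let $\chi_B$ be $1$ on its first half, $-1$ on its second half, and zero elsewhere.

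The load delivers $y=\sum_B\beta_B\chi_B$, subject to $|y_t|\le1$ and $|\beta_B|\le1$. Its state holds the $d$ coefficients of the intervals containing the current period. Each coefficient is chosen when its interval begins.

Draw $k$ uniformly from $\{0,\dots,d-1\}$. Put $p=\sum\varepsilon_B\chi_B$, summed over depth $k$, with independent fair signs. Let $\pi^{rt}=\mathbf 1+p$ be known at stage 1. The planner saves $T$ by choosing $y=p$.

For $g$ in the span of the $\chi_B$, write $\mu_B=\sum_{t\in B}g_t$ and $m_B=\langle\chi_B,g\rangle$. At depth $k$, put $N_k=\|(\mu_B)\|$, $M_k=\|(m_B)\|$ and $V_k=\|(\mu_B)\|_1$. The quarters of $B$ have sums $(\mu_B\pm m_B)/4$, with each sign occurring twice. Hence
$$
\epsilon_k:=V_{k+1}-V_k=\sum_B(|m_B|-|\mu_B|)_+,\qquad N_{k+1}=\tfrac12\sqrt{N_k^2+M_k^2}.
$$
It follows that $M_k\le N_k+\epsilon_k$ and $N_{k+1}\le N_k/\sqrt2+\epsilon_k/2$. Since $N_0=0$ and $\sum_k\epsilon_k=\|g\|_1$, summation gives $\sum_kM_k\le(2+1/\sqrt2)\|g\|_1$. Therefore
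$$
\mathbb E|\langle p,g\rangle|\le\frac1d\sum_kM_k\le\frac3d\|g\|_1 .
$$

A covered portfolio has $\sum_j|g_{j,t}|\le2$ for every $t$. Since $p$ is symmetric, the portfolio saves at most
$$
\sum_j\mathbb E\langle p,g_j\rangle_+=\tfrac12\sum_j\mathbb E|\langle p,g_j\rangle|\le3T/d. \qquad ∎
$$

### E. Proof of Proposition 1

Both loads have state $(e_t,y_t)$, where $e_t=\sum_{s\le t}y_s\in[-1,1]$. The real-time price is zero except in one uniformly random period, which is revealed at stage 1. We keep the conventions of Section VII-D.

(a) Let $y_t\in[-1/\kappa,1]$ and $\phi=0$, and let the nonzero price be $1$. The planner saves $1$.

Exercising the options with $g_{j,t}<0$ shows that $\sum_j(-g_{j,t})_+\le1/\kappa$. Exercising all options shows that $\sum_{j,t}g_{j,t}\le1$. So the portfolio saves at most
$$
\frac1T\sum_{j,t}(g_{j,t})_+\le\frac1\kappa+\frac1T .
$$

(b) Let $|y_t|\le2$, and let the nonzero price be $3/2$. The planner saves at least $1/2$. A covered portfolio has $\pi_j^{sp}\ge\|g_j\|_1$, so the LSE saves at most
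$$
\frac1T\sum_{j,t}\big(\tfrac32g_{j,t}-\|g_j\|_1\big)_+ .
$$
A term is positive only if $g_{j,t}>\frac23\|g_j\|_1$, which holds for at most one $t$ per option. That term is at most $g_{j,t}/2\le\sum_sg_{j,s}$. Exercising all such options shows that the terms sum to at most $1$. ∎

### F. Proof of Proposition 2

The profile $g^\tau$ has energy trajectory $r^{t-\tau}$ for $t\ge\tau$. Under any exercise,
$$
|e_t|\le\frac{\bar y}{2(1-r)}\le\bar e,\qquad|y_t|\le\frac{\bar y}2\Big(1+\frac{a-r}{1-r}\Big)\le\bar y .
$$
So the portfolio is covered. One third of a feasible schedule is reproduced by the net exercises
$$
u_t=\tfrac13(e_t-re_{t-1})=\tfrac13\big(y_t+(a-r)e_{t-1}\big).
$$
These are known at stage $t$. Since $(a-r)\bar e\le\bar y/2$, they satisfy $|u_t|\le\bar y/2$. The convexity argument of Lemma 1 gives the share $1/3$.

For the upper bound, take $a=\bar y=1$, $\phi=0$ and integer $\bar e$, with the conventions of Section VII-D. Let $\pi_t^{rt}=1+\varepsilon_t$, where the independent fair sign $\varepsilon_t$ is revealed at stage $t$.

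The planner can choose $y_t=\varepsilon_t$ when this is feasible, and $y_t=0$ otherwise. The energy is then an irreducible Markov chain with uniform stationary law on $2\bar e+1$ points. As $T\to\infty$, this policy saves $\big(2\bar e/(2\bar e+1)+o(1)\big)T$.

A covered portfolio saves at most $\bar e+\frac12\sum_j|g_{j,\tau_j}|$, because each exercise is independent of later signs. It also satisfies $\sum_j\|g_j\|_1\le2T$ and $\sum_j|\sum_tg_{j,t}|\le2\bar e$. Since
$$
2|g_{j,\tau_j}|\le\|g_j\|_1+\Big|\sum_tg_{j,t}\Big| ,
$$
the portfolio saves at most $(T+3\bar e)/2$. Letting $T\to\infty$ and then $\bar e\to\infty$ gives the bound $1/2$. ∎
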